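# One Winner or Many: Sharp Limits of Outcome Invariance in Hypergraph Competition with Strong Lateral Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winner-take-all selection in Lotka–Volterra networks arises when lateral inhibition exceeds self-inhibition. Zhao, Cui, Zhang, Du and Zheng recently showed that this mechanism works at every interaction order $t$ if all lateral weights are equal. We determine how far this invariance extends to unequal weights. Let $t\ge3$, let the self-inhibition be $1$, let the lateral weights lie in $[k,K]$ with $1<k<K$, and put
$$L=\Big(\frac{K-1}{K-k}\Big)^{1/(t-2)}.$$
For any network size and any positive inputs, we prove that almost every positive trajectory either converges to a single winner or has a limit point with at least $L$ active neurons. Conversely, every integer $d>L+1$ is the number of winners at an exponentially stable equilibrium of some such network. If $L\ge42t$, no other $d\ge2$ occurs in this way. For supersymmetric tensors with $L\ge t(t-1)$, the exact condition is $(d-2)(d-3)\cdots(d-t+1)>L^{t-2}$. Consequently, a network of $n>42t$ neurons with nominal lateral weight $k_0>1$ has worst-case weight tolerance exactly $(k_0-1)/(2(n-1)^{t-2}-1)$. We also show that detecting a stable equilibrium with several winners is NP-hard for each fixed $t\ge3$.

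## 1. Introduction

Winner-take-all (WTA) selection lets a network choose among alternatives by mutual inhibition alone. The Lotka–Volterra (LV) equations are a standard model for it. Fukai and Tanaka [1] showed that one parameter, the strength of lateral inhibition relative to self-inhibition, separates three outcomes. Weak lateral inhibition allows winner-share-all (WSA) states. At equality the largest input wins. Strong lateral inhibition leaves one winner, whose identity may depend on the initial state (variant WTA, or VWTA). Asai et al. [2] implemented such networks as analog circuits.

Zhao et al. [3] extended this classification to interactions among $t$ neurons. In their model, strong lateral inhibition gives a single winner for every $t$ [3, Theorems 1, 4, 6 and 9]. They conclude that the outcome depends little on the order or on the coupling structure, and suggest that this may be a feature of homogeneous networks. Their single-winner theorems assume that all lateral weights are exactly equal. For pairwise networks, that assumption is not needed to exclude stable states with several winners (Remark 3).

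Work in ecology indicates that higher orders may behave differently. Bairey et al. [4] simulated random communities and found that four-way interactions can impose a lower bound on diversity. Singh and Baruah [5] found that higher-order terms promote coexistence when they strengthen intraspecific competition more than interspecific competition. Our extremal tensor is an instance of their principle. Gibbs et al. [6] studied large random communities, and Cui et al. [7] treated equilibria by tensor methods. Recently, Çelik et al. [8, Theorem 4.2] proved that any pairwise system acquires a stable coexistence equilibrium after suitable higher-order terms are added. Their added coefficients are not confined to a prescribed range.

These works do not determine which numbers of winners are possible when every lateral weight exceeds the self-inhibition. We address this question for $t\ge3$, with $[k,K]$ and $L$ as in the abstract. Our contributions are the following.

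(i) For every $d>L+1$ we construct a network with $d$ stable winners. When $d=n$, the network is homogeneous and we give an explicit region of attraction (Theorem 1).

(ii) We prove that an exponentially stable equilibrium has one winner or more than $L$ winners. For $L\ge42t$ the bound improves to $L+1$, so the construction is optimal (Theorem 2).

(iii) We prove the corresponding gap for the limit set of almost every positive trajectory. Neither symmetry nor convergence is assumed (Theorem 3).

(iv) We find the exact threshold for supersymmetric tensors when $L\ge t(t-1)$ (Theorem 4).

(v) We show that the worst-case weight tolerance of the protocol in [3] has order $n^{2-t}$, and compute it exactly for $n>42t$. We also show that detecting a stable state with several winners is NP-hard (Corollary 2 and Theorem 5).

Section 2 introduces the model and proves the main estimate. Sections 3–7 contain the theorems, Section 8 gives examples, and Section 9 concludes.

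## 2. PRELIMINARIES

This section fixes the model, records its linearization, and proves a growth estimate for positive linear systems. The letter $t$ denotes the interaction order, as in [3], and time is denoted by $s$. We write $\Delta_d$ for the probability simplex in $\mathbb R^d$, $\mathbf 1$ for the all-ones vector, and $r_+=\max(r,0)$.

### 2.1 Hypergraph Competition with Unequal Weights

Let $t\ge3$ and $p=t-1$. For $m=(m_1,\dots,m_p)\in\{1,\dots,n\}^p$, write $z^m=z_{m_1}\cdots z_{m_p}$. The firing rates $z_i\ge0$ satisfy
$$\dot z_i=z_i\big(b_i-f_i(z)\big),\qquad f_i(z)=(Az^{p})_i=\sum_m a_{im}z^m,\tag{1}$$
with inputs $b_i>0$.

**Definition 1.** Let $1<k<K$. The class $\mathcal A_n(k,K)$ consists of the tensors of order $t$ and dimension $n$ whose diagonal entries $a_{i\cdots i}$ equal $1$ and whose other entries, the *lateral weights*, lie in $[k,K]$. Put
$$\delta=K-k,\qquad L=\Big(\frac{K-1}{\delta}\Big)^{1/(t-2)},\qquad L^*=\begin{cases}L+1,&L\ge42t,\\ L,&L<42t.\end{cases}$$

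Thus $L>1$ and $K-1=\delta L^{p-1}$. If $L\ge2$, then $K\le2k-1$, so
$$K<2k\quad\text{and}\quad K<k^2.\tag{2}$$
The model of [3] is (1) with all lateral weights equal. As in that model, lateral weights include entries with repeated indices. A tensor is *supersymmetric* if its entries are invariant under permutations of their $t$ indices. We assume this only where stated.

The *winners* of an equilibrium are its positive coordinates. An equilibrium is *exponentially stable* if its Jacobian is Hurwitz. It is *linearly unstable* if the Jacobian has an eigenvalue with positive real part.

Put $S=\sum_i z_i$ and $x=z/S$. Since $S^p\le f_i\le KS^p$,
$$S(b_{\min}-KS^p)\le\dot S\le S(b_{\max}-S^p).\tag{3}$$
Hence every positive trajectory is bounded. Its $\omega$-limit set $\Omega$ is nonempty, compact, connected and invariant, and $S^p\ge b_{\min}/K$ on $\Omega$.

### 2.2 The Linearization and Its Entries

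Let $\nu_j(m)$ be the fraction of the entries of $m$ that equal $j$. Define
$$N_{ij}(z)=z_j\,\partial_jf_i(z),\qquad P_{ij}(x)=\sum_m a_{im}\,\nu_j(m)\,x^m .$$
Then $N(z)=pS^pP(x)$. On the simplex, $\sum_m\nu_j(m)x^m=x_j$, and therefore
$$kx_j\le P_{ij}\le Kx_j\quad(i\ne j),\qquad x_j\le P_{jj}\le Kx_j-(K-1)x_j^p.\tag{4}$$

At an equilibrium with winner set $D$, the Jacobian is block triangular. Its winner block is similar to $-N_{DD}$. Its remaining eigenvalues are $b_l-f_l$ for $l\notin D$. In particular, when the inputs are equal, every single-winner equilibrium is exponentially stable.

### 2.3 A Growth Estimate for Positive Linear Systems

For a nonnegative row vector $v$, let $|v|$ be the sum of its entries. The next proposition says that, in dimensions below $L^*$, positive solutions grow at a rate exceeding the trace, however $x$ moves.

**Proposition 1.** Let $A\in\mathcal A_d(k,K)$ with $2\le d<L^*$, and let $\eta>0$. There are constants $c>0$ and $C$ with the following property. Let $x:[0,T]\to\Delta_d$ and $\sigma:[0,T]\to(0,\infty)$ be continuous, with $\max_i x_i\le1-\eta$. Then every positive solution of $\dot v=\sigma\,vP(x)$ satisfies
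$$\log\frac{|v(T)|}{|v(0)|}\ \ge\ \int_0^T\sigma\,\big(\operatorname{tr}P(x)+c\big)\,ds-C.\tag{5}$$

**Proof.** By a change of time we may take $\sigma=1$. It suffices to find a function $V(v)$, Lipschitz along solutions, such that $V-\log|v|$ is bounded and $\dot V-\operatorname{tr}P\ge c$ almost everywhere. Put $y=v/|v|$ and $g_j=(yP)_j$.

**(i) The case $d<L$.** Let
$$h(\xi)=(K-1)\xi^p-\delta\xi,\qquad \psi(\xi)=(1-\xi)h'(\xi),$$
and let $\Psi$ be a primitive of $\psi$. Define
$$V(v)=\max_{\pi\in\Delta_d}\sum_j\Big(\pi_j\log\frac{v_j}{\pi_j}-\frac{\Psi(\pi_j)}{k}\Big).$$
Without the bounded terms involving $\Psi$, the maximum is $\log|v|$. Hence $V-\log|v|$ is bounded. Also, $V$ is Lipschitz in the variables $\log v_j$.

Fix a time at which $V(v(s))$ is differentiable, and a maximizer $\pi$ at that time. The entropy has infinite slope at $0$, so $\pi>0$. Put $r_j=\pi_j/y_j$. The Lagrange condition says that $k\log r_j+\psi(\pi_j)$ does not depend on $j$. Using $r_j-1\ge\log r_j$ and Gibbs' inequality $\sum_j\pi_j\log r_j\ge0$, we obtain
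$$k\sum_jx_j(r_j-1)\ \ge\ k\sum_j(x_j-\pi_j)\log r_j=-\sum_j(x_j-\pi_j)\psi(\pi_j).\tag{6}$$

The expression with $\pi$ held fixed touches $V$ from below, so $\dot V=\sum_j\pi_j\dot v_j/v_j=\sum_jr_jg_j$. By (4), we have $g_j\ge kx_j(1-y_j)+y_jP_{jj}$ and $kx_j-P_{jj}\ge h(x_j)$. Together with (6), this gives
$$\begin{aligned}\dot V-\operatorname{tr}P&\ge k\sum_jx_j(r_j-1)+\sum_j(1-\pi_j)h(x_j)\\ &\ge\sum_j(1-\pi_j)\big[h(x_j)-h'(\pi_j)(x_j-\pi_j)\big]=:\Gamma(x,\pi).\end{aligned}$$

We claim that $\Gamma(x,\pi)>0$ for every $\pi\in\Delta_d$. Put $\mu_j=\pi_j(1-\pi_j)$. Since $\mu_i-\mu_j=(\pi_i-\pi_j)(1-\pi_i-\pi_j)$, the sequences $\mu$ and $\pi$ are similarly ordered. Convexity of $h$, Chebyshev's sum inequality and Jensen's inequality give
$$\Gamma\ge\sum_j(1-\pi_j)h(\pi_j)=\delta\sum_j\mu_j\big((L\pi_j)^{p-1}-1\big)\ge\delta\big((L/d)^{p-1}-1\big)\sum_j\mu_j .$$
This is positive unless $\pi$ is a vertex $e_i$. In that case $\Gamma=(K-1)\sum_{j\ne i}x_j^p$, which is positive because $x_i\le1-\eta$. By continuity and compactness, $\Gamma\ge c>0$.

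**(ii) The case $L\ge42t$ and $d<L+1$.** Put $\theta_i=(py_i-1)_+$ and
$$V(v)=\log|v|-\frac{\delta}{2pk}\sum_i\theta_i^2 .$$
This function is $C^1$, and $V-\log|v|$ is bounded. Since $\sum_i(y_i-\nu_i(m))=0$ for each $m$,
$$\begin{aligned}\frac{d}{ds}\log|v|-\operatorname{tr}P&=\sum_mx^m\sum_i(a_{im}-K)\big(y_i-\nu_i(m)\big)\\ &\ge(K-1)\sum_i(1-y_i)x_i^p-\delta\sum_i\sum_mx^m\big(y_i-\nu_i(m)\big)_+ .\end{aligned}$$

Regard $x^m$ as the law of $p$ independent draws from $x$. The event $\nu_i=0$ has probability $(1-x_i)^p$. If $0<\nu_i<1$, some draw equal to $i$ is followed, in cyclic order, by a draw different from $i$. This event therefore has probability at most $px_i(1-x_i)$, and on it $(y_i-\nu_i)_+\le\theta_i/p$. Thus
$$\sum_mx^m\big(y_i-\nu_i(m)\big)_+\le y_i(1-x_i)^p+\theta_ix_i(1-x_i).$$
It follows that
$$\dot V-\operatorname{tr}P\ge\sum_iy_iR_i+\delta\sum_i\theta_iE_i,\tag{7}$$
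where
$$R_i=(K-1)\sum_{j\ne i}x_j^p-\delta(1-x_i)^p,\qquad E_i=-\frac{\dot y_i}{k}-x_i(1-x_i).$$
By Jensen's inequality,
$$R_i\ge c_0:=\delta\Big(\big(L/(d-1)\big)^{p-1}-1\Big)\eta^p>0.$$
Differentiating $y$, and using (2) and (4), we also have
$$-\dot y_i=y_i\sum_lg_l-g_i,\qquad kx_l(1-y_l)\le g_l\le2kx_l.\tag{8}$$
At the time considered, relabel so that $x_1=\max_i x_i$.

Suppose first that $x_1\le1/(3p+1)$. By (8), $\sum_lg_l\ge k(1-x_1)$. If $\theta_i>0$, then $y_i>1/p$, and so $E_i\ge(1-x_1)/p-3x_1\ge0$. The right side of (7) is then at least $c_0$.

Suppose next that $x_1>1/(3p+1)$. For $i\ne1$, (8) gives $E_i\ge-3x_1$ and $g_i\ge kx_iy_1$. The second bound yields
$$E_1\ge(y_1^2-x_1)(1-x_1)-2x_1(1-y_1)\ge-4x_1(1-y_1),$$
because $y_1^2-x_1\ge-x_1(1-y_1^2)\ge-2x_1(1-y_1)$. Since $\theta_i\le(p-1)y_i$,
$$\sum_i\theta_iE_i\ge-7(p-1)x_1(1-y_1).$$
For $i\ne1$, we have $R_i\ge\delta(L^{p-1}x_1^p-1)$. Using $1<(3p+1)x_1$, we get
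$$R_i-7(p-1)\delta x_1\ge\delta x_1\big((Lx_1)^{p-1}-(10p-6)\big).$$
Here $Lx_1\ge42(p+1)/(3p+1)>14$, and $14^{p-1}\ge13p-12\ge10p-6$. So the last expression is at least a constant $c_1>0$. The right side of (7) is therefore at least $y_1c_0+(1-y_1)c_1$. Take $c=\min(c_0,c_1)$. $\square$

**Remark 1.** Homogeneous comparison functions, here $e^V$, are a known tool for bounding the growth of cooperative systems; see Mierczyński [9, Section II.5]. The plain choice $V=\log|v|$ fails for every $K>k$. Indeed, let neuron $1$ have lateral weights $k$ and let the others have lateral weights $K$. The first row sum of $P$ is then smaller than $\operatorname{tr}P$ whenever $0<x_j<1/L$ for all $j\ne1$.

## 3. The existence of stable equilibrium points with many winners

We first show that any spread of the lateral weights permits WSA in a large enough network.

**Theorem 1.** Let $n\ge d>L+1$, and let all inputs equal $\beta>0$.

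(i) For some $A\in\mathcal A_n(k,K)$, system (1) has an exponentially stable equilibrium with exactly $d$ winners.

(ii) If $n=d$, this tensor can be chosen invariant under every relabeling of the neurons, and so that the equilibrium attracts every positive initial state with $\max_ix_i(0)<1/(L+1)$.

**Proof.** (i) Let $D=\{1,\dots,d\}$. For $i\in D$, let the lateral weight $a_{im}$ be $K$ if $i$ occurs in $m$, and $k$ otherwise. For $l\notin D$, let all lateral weights $a_{lm}$ be $K$. For $i\in D$ we then have
$$f_i=S^p\varphi(x_i),\qquad\varphi(\xi)=K-\delta(1-\xi)^p-(K-1)\xi^p .$$
The derivative $\varphi'(\xi)=p\delta\big((1-\xi)^{p-1}-(L\xi)^{p-1}\big)$ is positive for $0\le\xi<1/(L+1)$.

The state with $x_i=1/d$ on $D$ and $S^p=\beta/\varphi(1/d)$ is an equilibrium. At this state $f_l=KS^p>\beta$ for $l\notin D$, and
$$N_{DD}=\frac{p\beta}{d}\mathbf 1\mathbf 1^\top+\frac{S^p\varphi'(1/d)}{d}\Big(I-\frac1d\mathbf 1\mathbf 1^\top\Big).\tag{9}$$
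This matrix is positive definite because $d>L+1$. Hence the Jacobian is Hurwitz.

(ii) For $n=d$, the tensor above is invariant under relabeling. With $\bar\varphi=\sum_jx_j\varphi(x_j)$, the system becomes
$$\dot x_i=S^px_i\big(\bar\varphi-\varphi(x_i)\big),\qquad\dot S=S(\beta-S^p\bar\varphi).$$
The sets $\{z_i=z_j\}$ are invariant, so we may assume $x_1\ge\dots\ge x_n$ at all times. While $x_1<1/(L+1)$, we have $\varphi(x_1)\ge\bar\varphi\ge\varphi(x_n)$. Thus $x_1$ never increases and $x_n$ never decreases. Their limits agree, since otherwise
$$\frac{d}{ds}\log\frac{x_1}{x_n}=-S^p\big(\varphi(x_1)-\varphi(x_n)\big)$$
would stay below a negative constant. Hence $x\to\mathbf 1/n$, and then $S^p\to\beta/\varphi(1/n)$. $\square$

**Remark 2.** Fix $1<k<K$, and draw the initial rates independently from a fixed positive distribution with finite mean. Then $\max_ix_i(0)\to0$ in probability as $n\to\infty$. So, with probability tending to one, the homogeneous network of part (ii) has no losers, although every lateral weight exceeds the self-inhibition.

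## 4. The instability of equilibrium points with few winners

We now prove the matching lower bound on the number of winners.

**Theorem 2.** Let $A\in\mathcal A_n(k,K)$ and $b>0$. Every equilibrium with $d$ winners, where $2\le d<L^*$, is linearly unstable. Every exponentially stable equilibrium has $d=1$ or $d>L^*$.

**Proof.** Let $D$ be the winner set, with $2\le d<L^*$. The positive matrix $P_{DD}$ has a Perron root $\rho$ and a positive left eigenvector $v_0$. Apply Proposition 1 to the subtensor on $D$, with constant $x$, $\sigma=1$ and $v=e^{\rho s}v_0$. Letting $T\to\infty$ gives $\rho>\operatorname{tr}P_{DD}$. The other eigenvalues of $P_{DD}$ therefore have negative sum, so $-N_{DD}$ has an eigenvalue with positive real part.

The origin is unstable, so it remains to exclude an exponentially stable equilibrium $z^*$ with $d=L^*$. Take $k'$ slightly larger than $k$, and replace each lateral weight $a$ by $\max(a,k')$. For $i\in D$, replace $b_i$ by the new value of $f_i(z^*)$. Then $z^*$ is still an exponentially stable equilibrium, while $L^*$ has strictly increased. This contradicts the first part. $\square$

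Theorems 1 and 2 give the exact list of possible numbers of winners.

**Corollary 1.** Let $L\ge42t$ and $1\le d\le n$. An exponentially stable equilibrium with exactly $d$ winners exists for some $A\in\mathcal A_n(k,K)$ and some $b>0$ if and only if
$$d=1\qquad\text{or}\qquad(K-k)(d-1)^{t-2}>K-1 .$$

**Remark 3.** For $t=2$, no stable state with several winners exists when all lateral weights exceed $1$. If $d\ge2$, each row sum $\sum_{j\in D}a_{ij}z_j$ of $N_{DD}$ exceeds the trace $\sum_{j\in D}z_j$. So does the Perron root, and the equilibrium is linearly unstable. The set of possible outcomes therefore changes between $t=2$ and $t=3$.

**Remark 4.** The hypothesis $L\ge42t$ in Corollary 1 is necessary up to a constant factor. Let $t\ge4$ and $n=d=t-2$. Let the lateral weight $a_{im}$ be $K$ if $i$ occurs at least twice in $m$, and $k$ otherwise. Again $f_i=S^p\varphi(x_i)$, now with
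$$\varphi'(\xi)=p\delta\big((p-1)\xi(1-\xi)^{p-2}-(L\xi)^{p-1}\big).$$
By (9), with equal inputs the uniform equilibrium is exponentially stable when $L^{p-1}<d(d-1)^{p-2}$. This holds for $L$ slightly above $t-3$, where $d<L+1$.

## 5. The global dichotomy between one winner and many

The tensors in $\mathcal A_n(k,K)$ need not be symmetric, and Theorem 2 says nothing about cycles or other recurrent motion. This section shows that the gap holds for almost every trajectory. Two classical ideas are used: competitive flows preserve order backward in time [10], and volume in LV systems is conveniently measured in logarithmic coordinates [11].

**Theorem 3.** Let $A\in\mathcal A_n(k,K)$ and $b>0$. For Lebesgue-almost every positive initial state, one of the following holds:

(a) the trajectory converges to an equilibrium with one winner;

(b) its $\omega$-limit set $\Omega$ contains a state with at least $L^*$ positive coordinates.

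In particular, if $n<L^*$, almost every positive trajectory selects a single winner.

**Proof.** Write $z^{(j)}=b_j^{1/p}e_j$ for the single-winner equilibria. Suppose that $L\le2$ and (b) fails. Then the connected set $\Omega$ lies in one open half-axis, whose only nonempty compact invariant subset is its equilibrium. So (a) holds. From now on let $L>2$.

*Step 1. If $\Omega$ meets a coordinate axis, then (a) holds.*

In this case $\Omega$ contains some $z^{(j)}$. It suffices to show that $z^{(j)}$ is exponentially stable. Otherwise $b_i\ge\alpha b_j$ for some $i\ne j$, where $\alpha=a_{ij\cdots j}\ge k$.

We have $a_{im}\le\alpha a_{jm}$ for every $m$. For $m=(j,\dots,j)$ this is an equality, and for all other $m$ it follows from $K<k^2$. Hence $f_i\le\alpha f_j$, and
$$\frac{d}{ds}\log\frac{z_i}{z_j^{\alpha}}=(b_i-\alpha b_j)+(\alpha f_j-f_i)\ge0 .$$
So $z_i/z_j^\alpha$ stays above a positive constant. This contradicts $z^{(j)}\in\Omega$.

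*Step 2. If both (a) and (b) fail, the quantity $J_s$ defined below grows exponentially.*

Along the trajectory $z(s)$ starting at $\zeta\ge0$, solve $\dot Y=YN(z(s))$ with $Y_0=I$. Put
$$U_s(\zeta)=\exp\Big(-\int_0^s\operatorname{tr}N\Big)Y_s,\qquad J_s(\zeta)=\mathbf 1^\top U_s(\zeta)\mathbf 1>0 .$$
The matrix $U_s(\zeta)$ is nonnegative and continuous in $\zeta$. It satisfies $U_{s+T}(\zeta)=U_s(\zeta)U_T(z(s))$.

Consider a positive trajectory for which (a) and (b) fail. By Step 1, every point of its limit set $\Omega$ has a support $D$ with $2\le|D|<L^*$. By compactness, there is $\eta>0$ with $\max_ix_i\le1-\eta$ on $\Omega$. Also $pS^p\ge\sigma_0:=pb_{\min}/K$ on $\Omega$.

Take $\zeta\in\Omega$ with support $D$. Its trajectory stays in $\Omega$ and keeps this support. Along it, the columns of $N$ outside $D$ vanish, so $\operatorname{tr}N=\operatorname{tr}N_{DD}$.

Let $v$ be the $i$th row of $Y$, for any $i\in\{1,\dots,n\}$. Since $v_i\ge1$, (4) gives $\dot v_j\ge N_{ij}\ge\sigma_0x_j$. Hence $v_D(1)>0$ and $|v_D(1)|\ge\sigma_0$. Moreover $\dot v_D\ge v_DN_{DD}$, so for $s\ge1$ the vector $v_D$ dominates the solution of the corresponding equality started at $v_D(1)$. Proposition 1, with $\sigma=pS^p$, now shows that the $i$th row sum of $U_T(\zeta)$ is at least
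$$\sigma_0\exp\Big(c\sigma_0(T-1)-C-\max_\Omega\operatorname{tr}N\Big).$$

There are finitely many supports, so $c$ and $C$ can be chosen uniformly on $\Omega$. Fix an integer $T$ for which all row sums of $U_T$ exceed $2$ on $\Omega$. The same then holds in a neighborhood of $\Omega$. Along the original positive trajectory, it follows that
$$J_{(l+1)T}\ge2J_{lT}\qquad\text{for all large integers }l.\tag{10}$$

*Step 3. For almost every initial state, $J_s$ grows at most polynomially along the integers.*

Put $u_i=\log z_i$, and let $\Phi_s$ be the derivative of the map $u(0)\mapsto u(s)$. Then $\dot\Phi=-N\Phi$. Hence $Y_s=\Phi_s^{-1}$ and, by Liouville's formula, $U_s=(\det\Phi_s)\Phi_s^{-1}$. Consider the map
$$\Xi_s:\ u(0)\longmapsto\Big(\sum_iu_i(0),\ u_2(s)-u_1(s),\ \dots,\ u_n(s)-u_1(s)\Big).$$
Its derivative is $B\Phi_s$, where $B$ has rows $\mathbf 1^\top\Phi_s^{-1},(e_2-e_1)^\top,\dots,(e_n-e_1)^\top$. Adding the other columns of $B$ to the first gives $\det B=\mathbf 1^\top\Phi_s^{-1}\mathbf 1$. So $\Xi_s$ has Jacobian determinant $J_s$.

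The map $\Xi_s$ is injective. To see this, let $\chi$ be the difference of two solutions, in the coordinates $u$, with the same image. Then $\sum_i\chi_i(0)=0$ and $\chi(s)=\lambda\mathbf 1$, where we may assume $\lambda\ge0$. We have $\dot\chi=-\bar N\chi$, where $\bar N\ge0$ is the mean of $N$ on the segment joining the two solutions. Solving backward in time gives $\chi(0)\ge\lambda\mathbf 1$. Since its entries sum to zero, $\chi(0)=0$.

Let $Q$ be a bounded cube of initial values $u(0)$. By (3), the velocities $\dot u_i$ are uniformly bounded along trajectories from $Q$. Therefore
$$\int_QJ_s\,du(0)=\operatorname{vol}\Xi_s(Q)\le C_Q\,s^{n-1}\qquad(s\ge1).$$
It follows that $\sum_{s=1}^\infty s^{-n-1}J_s$ is integrable on $Q$, and hence finite almost everywhere. Wherever it is finite, (10) is impossible. Countably many cubes cover $\mathbb R^n$, so the initial states for which (a) and (b) both fail form a null set. $\square$

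**Remark 5.** The threshold depends on neither $n$ nor the inputs. For example, no periodic orbit involving fewer than $L^*$ neurons can attract a set of positive measure. The equal-weight model of [3] with $k>1$ belongs to $\mathcal A_n(k,K)$ for every $K>k$, so it corresponds to the limit $L\to\infty$.

## 6. Extension to an exact threshold for supersymmetric tensors

Undirected hypergraphs correspond to supersymmetric tensors, which is the setting of [3]. Theorems 2 and 3 apply to them, but the tensor of Theorem 1 is not supersymmetric. Write $(r)_j=r(r-1)\cdots(r-j+1)$.

**Theorem 4.** Let $2\le d\le n$. If
$$(d-2)_{t-2}>L^{t-2},\tag{11}$$
then some supersymmetric $A\in\mathcal A_n(k,K)$, with equal inputs, has an exponentially stable equilibrium with exactly $d$ winners. Conversely, if $L\ge t(t-1)$, then (11) holds at every exponentially stable equilibrium with $d$ winners, for every supersymmetric $A\in\mathcal A_n(k,K)$ and every $b>0$.

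**Proof.** At an equilibrium with winner set $D$, define the symmetric matrix
$$M_{ij}=\sum_{m\in D^{t-2}}a_{ijm}\,x^m,\qquad i,j\in D.$$
Then $N_{DD}=pS^pMX$ with $X=\operatorname{diag}(x_D)$, and $MX$ is similar to $X^{1/2}MX^{1/2}$. So the winner block is Hurwitz exactly when $M$ is positive definite. If $M$ has a negative eigenvalue, the equilibrium is linearly unstable.

*Sufficiency.* For a graph $G$ on the neurons, define a tensor $A_G$ as follows. A lateral weight is $k$ if its $t$ indices are distinct and form a clique of $G$, and is $K$ otherwise. Choose any $G$ with a maximal clique $D$ of size $d$.

Let $z_i=\zeta$ on $D$ and $z_l=0$ elsewhere. Each $l\notin D$ has at most $d-1$ neighbors in $D$. Hence, for $i\in D$ and $l\notin D$,
$$f_i=\zeta^p\big(Kd^p-\delta(d-1)_p-(K-1)\big)<\zeta^p\big(Kd^p-\delta(d-1)_p\big)\le f_l .$$
Choose $\zeta$ so that $f_i$ equals the common input. This gives an equilibrium whose loser eigenvalues are negative. Furthermore,
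$$M_{ii}=K-\frac{K-1}{d^{t-2}},\qquad M_{ij}=K-\frac{\delta\,(d-2)_{t-2}}{d^{t-2}}>0\quad(i\ne j).$$
Under (11) we have $M_{ii}>M_{ij}$, so $M$ is positive definite.

*Necessity.* Let $M$ be positive definite. For distinct $i,j\in D$,
$$0<M_{ii}+M_{jj}-2M_{ij}\le2\delta-(K-1)x_i^{t-2}.$$
Hence $x_i<2/L\le2/(t(t-1))$ for every $i\in D$. Next, put
$$\Theta=\sum_ix_iM_{ii}-x^\top Mx=\sum_ix_i(e_i-x)^\top M(e_i-x)>0 .$$

For $m\in D^t$, let $n_i(m)$ be the number of occurrences of $i$ in $m$. Symmetrizing over the positions of $m$ gives
$$\Theta=\sum_{m\in D^t}(a_m-K)\,x^m\kappa(m),\qquad\kappa(m)=\sum_{i\in D}\frac{n_i(m)(n_i(m)-1)}{t(t-1)\,x_i}-1 .$$
Subtracting $K$ is allowed because $\Theta$ vanishes for a constant tensor.

If $m$ has a repeated index, the bound on $x_i$ gives $\kappa(m)>0$, so its term is nonpositive. If its indices are distinct, $\kappa(m)=-1$. Keeping only the diagonal terms and the terms with distinct indices, we get
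$$\Theta\le\delta\sum_{m\text{ distinct}}x^m-(K-1)\sum_{i\ne j}x_i^{t-1}x_j .$$
By the arithmetic–geometric mean inequality, $x^m\le\frac1t\sum_{l=1}^tx_{m_l}^{t-1}x_{m_{l+1}}$, where $m_{t+1}=m_1$. Summing over $m$ with distinct indices gives
$$\sum_{m\text{ distinct}}x^m\le(d-2)_{t-2}\sum_{i\ne j}x_i^{t-1}x_j .$$
Since $\Theta>0$, we conclude that $\delta(d-2)_{t-2}>K-1$, which is (11). $\square$

**Remark 6.** Condition (11) holds whenever $d>L+t-1$. Symmetry therefore raises the threshold of Theorem 1 by at most $t-2$ neurons.

## 7. Application: The Weight Tolerance of the WTA Protocol

Zhao et al. [3] propose their dynamics as a selection protocol. We now ask how accurately its weights must be implemented.

Fix a nominal lateral weight $k_0>1$. Call $\varepsilon\in(0,k_0-1)$ *safe* if, for every $A\in\mathcal A_n(k_0-\varepsilon,k_0+\varepsilon)$ and every $b>0$, almost every positive trajectory converges to a single-winner equilibrium. The *worst-case weight tolerance* $\varepsilon_n$ is the supremum of the safe values.

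**Corollary 2.** For $t\ge3$ and $n\ge3$,
$$\frac{k_0-1}{2n^{t-2}-1}\le\varepsilon_n\le\frac{k_0-1}{2(n-1)^{t-2}-1}.$$
The upper bound is an equality when $n>42t$.

**Proof.** Here $L^{t-2}=(k_0-1+\varepsilon)/(2\varepsilon)$. Thus $L$ is strictly decreasing in $\varepsilon$, and $L=r$ at $\varepsilon=(k_0-1)/(2r^{t-2}-1)$.

By Theorem 3, $\varepsilon$ is safe if $L>n$, and also if $L>n-1\ge42t$. By Theorem 1, it is not safe if $L<n-1$. $\square$

One might instead try to test a given network directly. The next result shows that this is hard. It follows the clique encodings of Motzkin and Straus [12] and of Etessami and Lochbihler [13], with Theorem 2 excluding the small cliques.

**Theorem 5.** Fix $t\ge3$. It is NP-hard to decide whether system (1) has a stable equilibrium with more than one winner. This holds for equal inputs and supersymmetric tensors whose lateral weights take two rational values in $[2,3]$. Stability may be taken in the exponential, asymptotic or Lyapunov sense.

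**Proof.** Deciding whether a graph $G_0$ has a clique of a given size $q\ge2$ is NP-hard [14]. Form $G$ by replacing each vertex of $G_0$ with a clique of size $t$, and joining two such cliques completely when their vertices are adjacent. The clique number of $G$ is $t$ times that of $G_0$. Set
$$L=t(q-1)+\tfrac12,\qquad k=2,\qquad K=2+\frac1{L^{t-2}-1}.$$
These values are consistent with Definition 1. Take the tensor $A_G$ from the proof of Theorem 4, with equal inputs. It can be written down in polynomial time.

If $G_0$ has a clique of size $q$, then $G$ has a maximal clique of size $d\ge tq>L+t-1$. The proof of Theorem 4 gives an exponentially stable equilibrium with $d$ winners.

Otherwise every clique of $G$ has fewer than $L$ vertices. Consider an equilibrium with winner set $D$, where $|D|\ge2$. If $D$ is a clique, the equilibrium is linearly unstable by Theorem 2. If $i,j\in D$ are distinct and not adjacent, then $M_{ij}=K$, while $M_{ii},M_{jj}<K$. So $M$ has a negative eigenvalue, and the equilibrium is again linearly unstable. $\square$

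## 8. Examples

The following values are computed directly from the theorems. "Stable" means exponentially stable.

**Example 1.** Let all lateral weights lie in $[2,\,2.005]$, so that $(K-1)/(K-k)=201$, and allow any network size.

- For $t=2$, every stable equilibrium has one winner.
- For $t=3$, we have $L=201$. The possible numbers of stable winners are exactly $1,203,204,205,\dots$
- For $t=3$ and supersymmetric tensors, they are exactly $1,204,205,\dots$
- For $t=5$, we have $5<L<6$. Two to five stable winners are impossible, and every $d\ge7$ occurs.

**Example 2.** One simulation in [3] uses $n=10$, $t=5$ and $k_0=2$. For these values, Corollary 2 gives $1/1999\le\varepsilon_{10}\le1/1457$.

Take the tensor of Theorem 1 with weights $1.999$ and $2.001$, and equal inputs. Then $L^3=500.5$, so $L<8$. All ten neurons survive from every positive initial state in which no neuron holds more than $1/9$ of the total activity. Each lateral weight differs from its nominal value by $0.05\%$.

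## 9. CONCLUSION

We have determined how far the single-winner outcome of strong lateral inhibition extends beyond equal weights. For orders $t\ge3$ and lateral weights in $[k,K]$ with $1<k<K$, single-winner selection gives way to a dichotomy. Almost every positive trajectory selects one neuron or has a limit point with at least $L$ active neurons, and every number above $L+1$ can be realized stably. The worst-case weight tolerance therefore decays like $n^{2-t}$.

The thresholds for exponentially stable equilibria are exact when $L\ge42t$, and for supersymmetric tensors when $L\ge t(t-1)$. For general tensors with $L<42t$, our bounds leave undecided the single integer in $(L,L+1]$, which Remark 4 shows can occur. Settling that case, and treating non-uniform hypergraphs, remain open.

## References

[1] T. Fukai and S. Tanaka, "A simple neural network exhibiting selective activation of neuronal ensembles: From winner-take-all to winners-share-all," *Neural Comput.*, vol. 9, no. 1, pp. 77–97, 1997.

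[2] T. Asai, M. Ohtani, and H. Yonezu, "Analog integrated circuits for the Lotka-Volterra competitive neural networks," *IEEE Trans. Neural Netw.*, vol. 10, no. 5, pp. 1222–1231, 1999.

[3] Q. Zhao, S. Cui, B. Zhang, J. Du, and Y. Zheng, "Invariance of competition outcomes in hypergraph competitive dynamics," arXiv:2604.08730, 2026.

[4] E. Bairey, E. D. Kelsic, and R. Kishony, "High-order species interactions shape ecosystem diversity," *Nat. Commun.*, vol. 7, 12285, 2016.

[5] P. Singh and G. Baruah, "Higher order interactions and species coexistence," *Theor. Ecol.*, vol. 14, no. 1, pp. 71–83, 2021.

[6] T. Gibbs, S. A. Levin, and J. M. Levine, "Coexistence in diverse communities with higher-order interactions," *Proc. Natl. Acad. Sci. U.S.A.*, vol. 119, no. 43, e2205063119, 2022.

[7] S. Cui, Q. Zhao, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "On the analysis of a higher-order Lotka-Volterra model: An application of S-tensors and the polynomial complementarity problem," *IEEE Trans. Autom. Control*, 2025; arXiv:2405.18333.

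[8] T. Ö. Çelik, V. A. Isoldi, I. Portakal, and G. Zucal, "Stable coexistence in ecologies and games," arXiv:2609.09286, 2026.

[9] J. Mierczyński, "Estimates for principal Lyapunov exponents: A survey," arXiv:1406.0992, 2014.

[10] M. W. Hirsch, "Systems of differential equations which are competitive or cooperative: III. Competing species," *Nonlinearity*, vol. 1, pp. 51–71, 1988.

[11] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, pp. 533–540, 1965.

[13] K. Etessami and A. Lochbihler, "The computational complexity of evolutionarily stable strategies," *Int. J. Game Theory*, vol. 37, pp. 93–113, 2008.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum Press, 1972, pp. 85–103.
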